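# The Accuracy Threshold for Estimating Total Variation between Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation (TV) distance bounds how well any test can tell two generative models apart. For autoregressive models of length $n$ with next-token supports of size at most $K$, the best known estimator uses $\tilde O(n^2K/\epsilon^2)$ next-token samples for additive error $\epsilon$. The known lower bounds are only linear in $n$. We determine the trade-off between length and accuracy, up to logarithms in the exponent. We give an estimator that uses $nK\log^2 n\cdot\exp(\tilde O(1/\epsilon))$ samples, and we show that $\Omega(\min\{ne^{c/\epsilon},n^2\})$ samples are necessary even for binary tokens. The complexity therefore changes from nearly linear to quadratic at $\epsilon\approx1/\log n$, up to a factor of $(\log\log n)^3$. The main ingredient is a variance reduction method for a log-likelihood ratio that is never observed.

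## 1 Introduction

Two systems serving the same language model can produce different distributions because of quantization, batching or numerical effects. Their TV distance bounds the resulting change in every bounded evaluation metric. An auditor often has only sample access: it submits a prefix and receives one random next token.

Existing estimators approximate the likelihood ratio of each sampled sequence. This ratio has $n$ factors, and each factor needs about $n$ samples. Kumar et al. (2025) gave an estimator that is cubic in $n$, and Adar (2025) gave a quadratic one for binary tokens. Price et al. (2026) obtained $O(n^2K\epsilon^{-2}\log^2(1/\epsilon))$ queries and a lower bound of $\Omega(nK/(\epsilon^2\log K))$. They asked whether a subquadratic upper bound or a superlinear lower bound holds.

We show that both hold, in different ranges of $\epsilon$, and we locate the boundary between the ranges. Our contributions are:

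- An estimator, VR-TV, that uses $nK\log^2n\cdot\exp(O(\epsilon^{-1}\log^3(1/\epsilon)))$ queries. For fixed $K$, this is $n^{1+o(1)}$ whenever $\epsilon\gg(\log\log n)^3/\log n$.
- A control variate for the unobserved log-likelihood ratio. We prove that wherever it leaves a large residual variance, the log-likelihood ratio is spread out, so a coarse estimate suffices.
- A lower bound of $\Omega(\min\{ne^{c/\epsilon},n^2\})$, which shows that the power of $1/\epsilon$ in the exponent is optimal.

The control variate is what gives the optimal exponent. Without it, our Fourier estimator costs $\exp(\tilde O(1/\epsilon^2))$ and is nearly linear only down to $\epsilon\approx1/\sqrt{\log n}$.

Section 2 introduces the sampling procedures. Section 3 presents the estimator and the results, Section 4 discusses earlier work, and Section 5 concludes. Full proofs are in the appendices.

## 2 Preliminaries

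### 2.1 Notations and problem definition

Let $\Sigma$ be a finite alphabet. Each prefix $v\in\Sigma^{<n}$ has next-token distributions $p_v,q_v$, each supported on at most $K$ tokens. They define distributions $P,Q$ on $\Sigma^n$. A query returns an independent sample from a chosen $p_v$ or $q_v$. If an oracle rejects prefixes of probability zero, we treat the rejection as a fixed token. This does not change $P$ or $Q$.

Let $\mathsf Q(n,K,\epsilon)$ be the least worst-case number of adaptive queries needed to estimate
$$\mathrm{TV}(P,Q)=1-\sum_x\min\{P(x),Q(x)\}$$
within $\epsilon$ with probability $9/10$.

The letters $c,C$ denote positive absolute constants that may change between occurrences. For the upper bound, it suffices to achieve error $C\epsilon$ when $1/\epsilon$ is a large integer. We fix
$$L=\lceil\ln(1/\epsilon)\rceil,\qquad \tau=\epsilon^{70},\qquad\gamma=\tau^6,\qquad\eta=\tau^2\gamma,$$
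$$T=16L/\gamma,\qquad M=\epsilon^{-26},\qquad\Omega=\lceil\sqrt{L/\epsilon}\rceil,\qquad\mathcal B=\exp(L^3/\epsilon).$$

### 2.2 Tests on a single token

Define
$$m_v=\frac{p_v+q_v}2,\qquad d_v(a)=\frac{q_v(a)-p_v(a)}{q_v(a)+p_v(a)},\qquad g(d)=1-\sqrt{1-d^2}.$$
Note that $d^2/2\le g(d)\le d^2$.

A *flip* for $(v,a)$ draws a fair sign and queries $q_v$ if it is positive and $p_v$ otherwise. It repeats until the answer is $a$, and returns the last sign. Its mean is $d_v(a)$ and its expected cost is $1/m_v(a)$. When $a$ is drawn from $p_v$, $q_v$ or $m_v$, this cost averages at most $2K$.

We use flips in two ways.

- A *measurement* averages $O(\eta^{-2}\log(n/\eta))$ flips. The result is within $\eta$ of $d=d_v(a)$, except with probability $\eta/n$.
- A *$g$-test* fires with a probability $\tilde g(d)$ satisfying
$$(1-\eta)g(d)\le\tilde g(d)\le(1+\eta)g(d)+\eta/n.\tag{1}$$
Lemma A.1 implements it with $O(\eta^{-4}\log^2(n/\eta))$ expected flips.

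### 2.3 Switching between the models

A *run* with source $r\in\{p,q,m\}$ repeats the following steps while the current prefix $v$ has length less than $n$.

1. Draw $1/\gamma$ dummy tokens from $m_v$ and apply a $g$-test to each. If any fires, the run ends with a *mark*.
2. Otherwise, append a token from $r_v$ and measure it. If the measured value exceeds $\tau$ in magnitude, the run ends with a *jump*.

A run is *quiet* if it does not end with a jump.

In *round* $t$, we draw a fair sign $\sigma_t$ and perform a run, with source $q$ if $\sigma_t=1$ and $p$ otherwise. If the sequence is still incomplete, we append one *extra* token from $m_v$ and measure it. A *path* consists of $T$ rounds from the empty prefix. Rounds after the sequence is complete have empty runs.

The *state* $z_t$ records the appended tokens, marks and measured values of the first $t$ rounds. It does not record the signs. Define
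$$c_t=\sigma_t\mathbf 1\{\text{run }t\text{ is quiet}\},\qquad\Delta_t=\mathbb E[c_t\mid z_t].$$
Later rounds depend on round $t$ only through $z_t$. Hence, **given all states, the coins $c_t$ are independent with means $\Delta_t$**. The algorithm sees the coins but not their means.

An *operation* is either one round, or one $m$-run followed by a fresh $g$-test on each appended token. From any prefix, an operation costs $nK\log^2n\cdot\epsilon^{-O(1)}$ expected queries.

## 3 VR-TV Algorithm

### 3.1 Description

Call a quantity attached to a sampled path *estimable* if, for every $\zeta\in(0,1)$, it can be computed with expected absolute error $\zeta$ using $(\mathcal B/\zeta)^{O(1)}$ operations. For example, a conditional mean given a state is computed by restarting from that state.

**The target.** Let $\mu_t=\mathbb E[c_t\mid z_{t-1}]$. With both runs below started from $z_{t-1}$, let
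$$w_t=2\Pr[\text{run }t\text{ is quiet}]-2\Pr[\text{an }m\text{-run is quiet and no fresh }g\text{-test fires}].$$
Let $b$ range over the measured values of the jump tokens and extra tokens. If the sequence is incomplete after $T$ rounds, or some $|b|>1-\epsilon^2$, set $G=Y=0$. Otherwise, set
$$G=\min\{1,e^{-\sum_tw_t/2}\}\prod_b\sqrt{1-b^2},\qquad Y=\sum_b\operatorname{artanh}b+\sum_t\mu_t.$$
Both are estimable. The unobserved quantities are
$$N_t=\sum_{t'\le t}(\Delta_{t'}-\mu_{t'}),\qquad X=Y+N_T.$$
Here $X$ approximates half the log-likelihood ratio.

We work on the circle $\mathbb T=\mathbb R/2\pi L\mathbb Z$, whose frequencies are $\omega\in\mathbb Z/L$. Define
$$\psi(x)=\sum_{j\in\mathbb Z}e^{-|x+2\pi Lj|}=\sum_\omega\hat\psi_\omega e^{\mathrm i\omega x},\qquad\hat\psi_\omega=\frac1{\pi L(1+\omega^2)}.$$
We will show that $1-\mathrm{TV}(P,Q)\approx\mathbb E[G\psi(X)]$.

**Estimating one frequency.** Let $e_j$ be the elementary symmetric polynomial of degree $j$. Let $D=\lceil C_0L^2/\epsilon\rceil$ for a large constant $C_0$, and define
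$$\mathcal E(\omega,\Gamma,V,y)=\Gamma e^{-\omega^2V/2}\sum_{j=0}^D(\mathrm i\omega)^je_j(y).$$
Suppose the entries of $y$ are coins whose means are martingale increments $\xi_i$ with total conditional variance about $V$. Then $\mathcal E$ estimates $\mathbb E[\Gamma e^{\mathrm i\omega\sum_i\xi_i}]$ as long as $\omega^2V\lesssim D$. Reducing $V$ thus gives access to higher frequencies.

**Reducing the variance.** Divide the rounds into $M$ equal *epochs*. Let $Z_i$ be the state after epoch $i$. Let $U_i$ and $\bar c_i$ be the sums of $\Delta_t-\mu_t$ and $c_t-\mu_t$, respectively, over that epoch. Using the Fejér kernel
$$\kappa(x)=\frac1{2\pi L}\sum_{|\omega|\le\Omega}\Big(1-\frac{|\omega|}\Omega\Big)e^{\mathrm i\omega x},$$
define
$$\rho_i(x)=\mathbb E[G\kappa(x-X)\mid Z_i],\qquad r_i(x)=\rho_i(x+U_1+\dots+U_i).$$
The function $\rho_i$ is a smoothed forecast of the distribution of $X$. Its position depends on unobserved increments. Its translate $r_i$ does not, and can be estimated at low frequencies.

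Both functions belong to the convex set $\mathcal R$ of nonnegative trigonometric polynomials on $\mathbb T$ with frequencies $|\omega|\le\Omega$ and integral at most one. We estimate $r_i$ with fresh randomness and round it to a finite net in $\mathcal R$. The result is the *label* $\ell_i$. We then regress the increment on the label:
$$A_i=\mathbb E[\bar c_i\mid Z_{i-1},\ell_i]=\mathbb E[U_i\mid Z_{i-1},\ell_i],\qquad\xi_i=U_i-A_i.$$
The sum $\sum_iA_i$ is the control variate. The residual variance is approximated by
$$V=\Big(\sum_{i=1}^M\mathbb E\Big[\sum_{t\in\text{epoch }i}(w_t-\mu_t^2)-A_i^2\ \Big|\ Z_{i-1}\Big]\Big)_+.\tag{2}$$
Lemma 3.3 shows that $V\le C_1L$ for a constant $C_1$.

Let $s_j=2^j\epsilon$ for $j\ge0$, and let $J$ be the least index with $s_J\ge C_1L$. Let $\chi_0,\dots,\chi_J$ be the piecewise linear hat functions with knots $s_j$, where $\chi_0=1$ on $[0,s_0]$. They sum to one on $[0,s_J]$. Finally, let $R_j=L/\sqrt{\epsilon s_j}$.

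> **Algorithm 1: Variance-reduced TV estimation (VR-TV)**
>
> 1. Sample a path and keep its coins.
> 2. Compute the labels $\ell_1,\dots,\ell_M$.
> 3. Estimate $G,Y,V$ and all $A_i,\bar c_i$ to accuracy $\mathcal B^{-C}$.
> 4. Using these estimates, evaluate
> $$\Theta=\sum_{j=0}^J\sum_{|\omega|\le R_j}\hat\psi_\omega\,\mathcal E\Big(\omega,\ G\chi_j(V)e^{\mathrm i\omega(Y+\sum_iA_i)},\ V,\ (\bar c_i-A_i)_{i\le M}\Big).$$
> 5. Repeat steps 1–4 independently $\lceil\mathcal B^C\rceil$ times. Return one minus the average of $\operatorname{Re}\Theta$.

### 3.2 Complexity Analysis

The first lemma reduces the problem to a path whose number of rounds does not depend on $n$.

**Lemma 3.1.** For every state $z_{t-1}$,
$$\mathbb E[\Delta_t^2\mid z_{t-1}]\le C\gamma,\qquad\mathbb E[\Delta_t^4\mid z_{t-1}]\le C\tau^2\gamma,\qquad\big|w_t-\mathbb E[\Delta_t^2\mid z_{t-1}]\big|\le C\tau^2\gamma.$$
Moreover, $|1-\mathrm{TV}(P,Q)-\mathbb E[G\psi(X)]|\le C\epsilon$.

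The second lemma concerns general martingales. We apply it once to rounds and once to epochs.

**Lemma 3.2.** Let $\xi_1,\dots,\xi_k$ be bounded martingale differences for a filtration $(\mathcal F_i)$. Put $V^\circ=\sum_i\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]$. Let $V\ge0$ and $\Gamma$ be $\mathcal F_k$-measurable, with $|\Gamma|\le\mathbf 1\{V\le s\}$. Suppose that, for some $0<\alpha\le\epsilon^{16}$, almost surely
$$V^\circ\le\epsilon^{-2},\qquad|V-V^\circ|\le\alpha,\qquad\sum_i\mathbb E[\xi_i^4\mid\mathcal F_{i-1}]\le\alpha.$$
Let $y_1,\dots,y_k$ be bounded and, given $\mathcal F_k$, independent with means $\xi_i$. If $|\omega|\le\epsilon^{-2}$ and $D\ge3\omega^2s+\log_2(1/\alpha)$, then
$$\Big|\mathbb E\,\mathcal E(\omega,\Gamma,V,y)-\mathbb E\big[\Gamma e^{\mathrm i\omega\sum_i\xi_i}\big]\Big|\le C\epsilon^{-4}\alpha^{1/4}.$$

**Lemma 3.3.** Labels can be computed in $\mathcal B^{O(1)}$ operations so that they take $\mathcal B^{O(1)}$ values and
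$$\mathbb E[\|\ell_i-r_i\|_\infty\mid Z_i]\le\epsilon^{27}.$$
The quantities $A_i$ and $V$ are estimable, and $V\le C_1L$. Furthermore,
$$\mathbb E[\xi_i^4\mid Z_{i-1}]\le C(L/M)^2,\qquad\Big|V-\sum_i\mathbb E[\xi_i^2\mid Z_{i-1}]\Big|\le CL\tau^2.$$

The next lemma is the main step. It says that a large residual variance forces $X$ to be spread out.

**Lemma 3.4.** For $\epsilon\le s\le C_1L$ and every arc $\mathcal I\subset\mathbb T$ of length $1/\Omega$,
$$\mathbb E\big[G\,\mathbf 1\{X\in\mathcal I,\ V\ge s\}\big]\le C\sqrt{\epsilon/s}.$$

**Theorem 3.5.** For all $n,K\ge2$ and $0<\epsilon<1/2$,
$$\mathsf Q(n,K,\epsilon)\le nK\log^2n\cdot\exp\big(C\epsilon^{-1}\log^3(1/\epsilon)\big).$$

**Proof sketch.** The forecasts $\rho_i$ form a martingale. An increment that cannot be predicted from the label acts as a random translation of the forecast, and averaging over it flattens any peak. A bounded concave potential limits the total flattening, which yields Lemma 3.4. On paths with $V\approx s$, that lemma allows us to truncate $\psi$ at frequency about $1/\sqrt{\epsilon s}$. Lemma 3.2 then needs degree about $1/\epsilon$, whatever the value of $s$.

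**Theorem 3.6.** For all sufficiently large $n$ and all $\epsilon$ below an absolute constant,
$$\mathsf Q(n,2,\epsilon)\ge c\min\{ne^{c/\epsilon},\,n^2\}.$$

**Corollary 3.7.** Fix $K\ge2$, and let $\epsilon=\epsilon(n)\to0$.

1. If $\epsilon\log n/(\log\log n)^3\to\infty$, then $\mathsf Q=n^{1+o(1)}$.
2. If $\epsilon=(\log n)^{-a}$ with $0<a<1$, then $\mathsf Q=n\exp((\log n)^{a+o(1)})$.
3. If $\epsilon\le c/\log n$, then $\mathsf Q\ge cn^2$.

## 4 Related Work

With exact probabilities, TV is an average of a bounded function of the likelihood ratio (Canonne and Rubinfeld, 2014). Kumar et al. (2025), Adar (2025) and Price et al. (2026) approximate these probabilities from conditional samples. Price et al. is the closest work to ours. Their lower bound shows that our dependence on $K$ is nearly optimal at fixed $\epsilon$. Their estimator remains preferable at very small $\epsilon$.

Adar (2025) proved that estimating the probability of one sequence requires quadratically many prefix samples. Our lower bound starts from the same tree of small random biases. It adds a continuation that depends on the likelihood ratio, and must bound what that continuation reveals. Adar et al. (2024) gave a nearly linear test of $P=Q$ against $\mathrm{TV}(P,Q)>\epsilon$, which does not estimate the distance.

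Several of our tools have classical sources. The $g$-test is a form of precision sampling (Andoni et al., 2011). The product $\prod_i(1+\mathrm i\omega\xi_i)$ comes from McLeish's (1974) proof of the martingale central limit theorem. Unbiased estimation of a polynomial approximation is standard for nonsmooth functionals (Cai and Low, 2011). Martingale control variates appear in Henderson and Glynn (2002). The potential calculation in Lemma 3.4 is an analogue of de Bruijn's identity (Stam, 1959). The lower bound combines ideas from information flow on trees (Evans et al., 2000) and from coupling interactive systems (Maurer et al., 2007).

## 5 Conclusion

For a fixed alphabet, estimating TV between autoregressive models takes $n\exp(\tilde\Theta(1/\epsilon))$ next-token samples, up to logarithmic factors in $n$, until the cost becomes quadratic near $\epsilon=1/\log n$. A factor of $\log^3(1/\epsilon)$ remains between the exponents of our two bounds, and we do not determine the joint dependence on $K$ and $\epsilon$. The constants in VR-TV are large, so the result concerns query complexity and is not a practical auditing method.

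## A Auxiliary Lemmas

**Lemma A.1.** A test satisfying (1) exists and uses $O(\eta^{-4}\log^2(n/\eta))$ expected flips.

**Proof.** Put $\eta'=c\eta^2$ and draw $u$ uniformly from $(0,1)$. If $u\le\eta'/n$, fire. Otherwise, let $y\in[\sqrt u,1]$ solve $g(y)=u$. Estimate $d$ within $\eta'y$, with failure probability $\eta'/n$. Fire if the estimate has magnitude at least $(1-\eta')y$.

If $u\le g(d)$, the test fires with probability at least $1-\eta'$. Conversely, if it fires on a correct estimate, then $y\le|d|/(1-2\eta')$. Since $g(y)=y^2/(1+\sqrt{1-y^2})$, this implies $u\le(1+C\sqrt{\eta'})g(d)$. These two facts give (1) for small $c$.

By Hoeffding's inequality, $O(\log(n/\eta')/(\eta'^2u))$ flips suffice. Integrating over $u\in[\eta'/n,1]$ gives the cost. ∎

**Lemma A.2** (Rosenthal's inequality; Hall and Heyde, 1980, Theorem 2.12). Martingale differences satisfy
$$\mathbb E\Big(\sum_i\xi_i\Big)^4\le C\,\mathbb E\Big(\sum_i\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]\Big)^2+C\sum_i\mathbb E\xi_i^4.$$

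Below, write $h_v=\mathbb E_{a\sim m_v}g(d_v(a))$.

**Lemma A.3.** Consider a run with source $p$ or $q$ from any prefix. Let $d_j$ be the true value $d_v(a)$ of its $j$th token. Let $S$ be the sum of $\operatorname{artanh}d_j$ over its tokens, excluding a jump token. Then $\bar S=\min\{1,|S|\}$ satisfies
$$\mathbb E\bar S^2\le C\gamma,\qquad\mathbb E\bar S^4\le C\tau^2\gamma,\qquad\mathbb E[\bar S\,\mathbf 1\{\text{jump}\}]\le C\tau\gamma.$$

**Proof.** Let $W$ be the sum of $h_v$ over the prefixes at which the run appends a token. By (1), the probability of no mark at $v$ is at most $e^{-h_v/(2\gamma)}$. Hence the running product of $e^{h_v/(2\gamma)}$, set to zero when the run ends, is a supermartingale. The maximal inequality gives $\Pr[W\ge x]\le e^{-x/(2\gamma)}$. Thus $\mathbb EW^k\le C\gamma^k$ for $k\le4$.

Put $y_j=\operatorname{artanh}d_j$ if $|d_j|\le2\tau$ and token $j$ is not a jump, and $y_j=0$ otherwise. All measurements are correct except with probability $\eta$, and in that case $S=\sum_jy_j$.

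Condition on the past and on drawing token $j$ at $v$. Since the source is $m_v(1\pm d_v)$, we have $|\mathbb Ed_j|\le2h_v$ and $\mathbb Ed_j^2\le4h_v$. Also $|y_j-d_j|\le Cd_j^2/\tau$, unless $|d_j|\le\tau/2$ and the measurement fails. Consequently,
$$|y_j|\le3\tau,\qquad\mathbb Ey_j^2\le Ch_v,\qquad|\mathbb Ey_j|\le\frac{Ch_v}\tau+\frac\eta n,\qquad\Pr[\text{jump at }j]\le\frac{16h_v}{\tau^2}+\frac\eta n.$$

The absolute drifts sum to at most $CW/\tau+\eta$. Apply Doob's inequality and Lemma A.2 to the centered increments. With $S^*=\max_k|\sum_{j\le k}y_j|$, we obtain
$$\mathbb E(S^*)^2\le C\gamma,\qquad\mathbb E\Big(\sum_jy_j\Big)^4\le C\tau^2\gamma.$$
Since $\eta=\tau^2\gamma$, the first two claims follow. Summing the conditional jump probabilities and using Cauchy–Schwarz gives
$$\mathbb E[\bar S\,\mathbf 1\{\text{jump}\}]\le2\eta+16\tau^{-2}\mathbb E[S^*W]\le2\eta+C\gamma^{3/2}\tau^{-2}\le C\tau\gamma.\qquad∎$$

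**Lemma A.4.** Starting from estimable quantities bounded by $\mathcal B^{O(1)}$, each of the following produces an estimable quantity:

(a) taking a conditional mean given a state;

(b) applying a known $\mathcal B^{O(1)}$-Lipschitz function of $\mathcal B^{O(1)}$ of them, where the function may depend on recorded data;

(c) taking a conditional mean given $(Z_{i-1},\ell_i)$, provided labels take $\mathcal B^{O(1)}$ values and cost $\mathcal B^{O(1)}$ operations.

If only (a) and (b) are used, starting from recorded data, the error guarantee holds conditionally on the states.

**Proof.** For (a), restart from the state and average. For (b), substitute estimates clipped to their known ranges.

For (c), make $k$ restarts from $Z_{i-1}$ and average over those with label $\ell_i$. Return zero if there are none. A label of probability $\pi$ has a binomial count $k'$, and $\mathbb E[1/\max\{1,k'\}]\le2/(k\pi)$. For a quantity bounded by one, the mean squared sampling error is therefore at most $2/k$ times the number of labels. Each restart can be evaluated to expected error $\zeta/k$, which adds at most $\zeta$ to the error. ∎

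We nest these rules only a bounded number of times.

## B Complexity Analysis

### B.1 Proof of Lemma 3.1

**Moments.** Given the tokens, the test outcomes have the same law under every source. The probability of a run's record under $q$ or $p$ is therefore its probability under $m$ multiplied by $\prod_j(1+d_j)$ or $\prod_j(1-d_j)$, respectively. Bayes' rule gives
$$\bar\sigma_t:=\mathbb E[\sigma_t\mid z_t]=\tanh\Big(\sum_j\operatorname{artanh}d_j\Big),\qquad\Delta_t=\bar\sigma_t\mathbf 1\{\text{quiet}\}.$$
Thus $|\Delta_t|\le\bar S$, and Lemma A.3 gives the two moment bounds.

The same change of measure gives, conditionally on $z_{t-1}$,
$$\mathbb E\Big[\mathbf 1\{\text{quiet}\}\sqrt{1-\bar\sigma_t^2}\Big]=\mathbb E_m\Big[\mathbf 1\{\text{quiet}\}\prod_j(1-g(d_j))\Big].$$
By (1) and telescoping, replacing $g$ by $\tilde g$ changes the product by at most
$$\eta+\eta\sum_jg(d_j)\prod_{j'<j}(1-g(d_{j'}))\le2\eta.$$
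Hence $|w_t-2\mathbb E[g(\Delta_t)\mid z_{t-1}]|\le4\eta$. The bound on $w_t$ follows from $0\le2g(x)-x^2\le x^4$.

**Incomplete paths.** For this step, continue the rounds until the sequence is complete. Let $\bar P,\bar Q$ be the laws of the full record when all appended tokens come from $p$ or from $q$, respectively. The tests have the same conditional law in both, so
$$\sum\min\{\bar P,\bar Q\}=1-\mathrm{TV}(P,Q).$$
Since a minimum is at most the geometric mean, records needing more than $T$ rounds contribute at most
$$\mathbb E_m\Big[\mathbf 1\{F\ge T\}\prod_{j=1}^n(1-g(d_j))\Big].\tag{3}$$
Here $F$ counts marks and jumps, and all tokens come from $m$.

Consider $(1+\gamma/8)^F\prod_j(1-g(d_j))$ one position at a time. At prefix $v$ there is at most one mark test. Its factor has conditional mean at most $1+h_v/4+\eta/n$. The factor for the token and its possible jump has conditional mean at most
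$$1-h_v+\gamma h_v/\tau^2+\eta/n\le1-h_v/2+\eta/n.$$
The full product therefore has mean at most $e^{2\eta}\le2$. So (3) is at most $2(1+\gamma/8)^{-T}\le2\epsilon$.

**Periodization.** On a sampled path, let $u$ range over all $\bar\sigma_t$ and the true values of all extra tokens. The likelihood ratios of the all-$q$ and all-$p$ paths with respect to our path are $\prod_u(1\pm u)$. Put
$$B=\prod_u\sqrt{1-u^2},\qquad X^*=\sum_u\operatorname{artanh}u,$$
and interpret any term multiplied by $B=0$ as zero. The smaller likelihood ratio is $Be^{-|X^*|}$, and $\mathbb E[Be^{|X^*|}]\le2$. Since $0\le\psi(x)-e^{-|x|}\le\epsilon e^{|x|}$,
$$\big|1-\mathrm{TV}(P,Q)-\mathbb E[\mathbf 1\{\text{complete}\}B\psi(X^*)]\big|\le4\epsilon.\tag{4}$$

**Replacing $(B,X^*)$ by $(G,X)$.** By Lemma A.3 and the moment bounds, each of
$$\sum_{\text{jump rounds}}\bar S_t,\qquad\sum_t|\Delta_t|^3,\qquad\Big|\sum_t(\Delta_t^2-w_t)\Big|$$
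has mean at most $CL\tau$. The second bound uses Cauchy–Schwarz, and the third uses orthogonality of martingale differences. With probability at least $1-\epsilon$, all three are at most $\epsilon^{10}$ and all measurements are correct. Assume this event holds and the sequence is complete.

Match each measured value $b$ with the value $u$ of its jump run or extra token. Since $\tanh$ is 1-Lipschitz,
$$\sum|u-b|\le2T\eta+\epsilon^{10}\le2\epsilon^{10}.$$
If some $|b|>1-\epsilon^2$, then $G=0$ and $B\le C\epsilon$. Otherwise, $\operatorname{artanh}x$ and $\log\sqrt{1-x^2}$ are $C\epsilon^{-2}$-Lipschitz between the matched values. On quiet runs, $u=\Delta_t$, and these two functions equal $\Delta_t$ and $-\Delta_t^2/2$ up to $O(|\Delta_t|^3)$. Thus
$$|X-X^*|+|\log G-\log B|\le C\epsilon.$$
The function $\psi$ is 2-Lipschitz and bounded by 2, and $G,B\le1$. Together with (4), this proves the lemma. ∎

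### B.2 Proof of Lemma 3.2

The case $\omega=0$ is immediate. For complex $\theta$, let
$$\Pi(\theta)=\prod_i(1+\theta\xi_i)=\sum_j\theta^je_j(\xi).$$
Since $\mathbb E[|1+\theta\xi_i|^2\mid\mathcal F_{i-1}]=1+|\theta|^2\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]$, we have
$$\mathbb E\big[|\Pi(\theta)|^2e^{-|\theta|^2V^\circ}\big]\le1.\tag{5}$$

Conditional independence gives $\mathbb E[e_j(y)\mid\mathcal F_k]=e_j(\xi)$. Cauchy's formula on $|\theta|=2|\omega|$, together with (5), gives
$$|\omega|^j\,\mathbb E|\Gamma e_j(\xi)|\le2^{-j}e^{2\omega^2(s+\alpha)}.$$
Put $R=e^{-\omega^2V/2}\Pi(\mathrm i\omega)$. Summing over $j>D$ and using $e^2<8$ yields
$$|\mathbb E\mathcal E-\mathbb E[\Gamma R]|\le C2^{-D}e^{2\omega^2s}\le C\alpha.$$

Next, let
$$\Xi=|\omega|^3\sum_i|\xi_i|^3+\omega^2\Big|\sum_i\xi_i^2-V\Big|.$$
Cauchy–Schwarz gives $\mathbb E\sum_i|\xi_i|^3\le\sqrt\alpha/\epsilon$. Orthogonality gives $\mathbb E|\sum_i\xi_i^2-V^\circ|\le\sqrt\alpha$. Thus $\mathbb E\Xi\le C\epsilon^{-7}\sqrt\alpha$.

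When $\Xi\le1/8$, expanding each $\log(1+\mathrm i\omega\xi_i)$ shows that $|R-e^{\mathrm i\omega\sum_i\xi_i}|\le C\Xi$. By (5), $\mathbb E|R|^2\le C$. The event $\Xi>1/8$ therefore contributes at most $C\sqrt{\mathbb E\Xi}$, by Cauchy–Schwarz and Markov's inequality. The total error is at most $C\epsilon^{-4}\alpha^{1/4}$. ∎

### B.3 Proof of Lemma 3.3

Fix $Z_i$, and let $t_0$ be the last round of epoch $i$. Each Fourier coefficient of $r_i$ is a known factor, at most $1/(2\pi L)$, times
$$\mathbb E\big[Ge^{\mathrm i\omega Y}e^{\mathrm i\omega(N_T-N_{t_0})}\mid Z_i\big]\tag{6}$$
for some $|\omega|\le\Omega$.

Apply Lemma 3.2 to the rounds after $t_0$. Use increments $\Delta_t-\mu_t$, coins $c_t-\mu_t$, weight $\Gamma=Ge^{\mathrm i\omega Y}$ and variance proxy $(\sum_{t>t_0}(w_t-\mu_t^2))_+$. By Lemma 3.1, the hypotheses hold with $s=CL$ and $\alpha=CL\tau^2$. The required degree is $O(\Omega^2L)=O(L^2/\epsilon)$, and the bias is at most $\epsilon^{30}$.

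On the known ranges of its arguments, $\mathcal E$ has magnitude and Lipschitz constant at most $\epsilon^{-O(D)}=\mathcal B^{O(1)}$. By Lemma A.4, we can therefore compute (6) with expected error $2\epsilon^{30}$ in $\mathcal B^{O(1)}$ operations. This gives an estimate of $r_i$ with expected uniform error at most $2\Omega\epsilon^{30}$.

The set $\mathcal R$ has dimension $2\Omega L+1$, and its elements are bounded by $\Omega$. It has an $\epsilon^{28}$-net in the uniform norm of size $\exp(O(\Omega L^2))\le\mathcal B^{O(1)}$. The net point nearest to our estimate is a label with the claimed accuracy. Lemma A.4 now shows that $A_i$ and $V$ are estimable.

Lemmas 3.1 and A.2 give
$$\mathbb E[U_i^2\mid Z_{i-1}]\le CL/M,\qquad\mathbb E[U_i^4\mid Z_{i-1}]\le C(L/M)^2+C\tau^2L/M\le C(L/M)^2.$$
By conditional Jensen, the same bounds hold for $\xi_i$. Finally,
$$\mathbb E[\xi_i^2\mid Z_{i-1}]=\mathbb E\Big[\sum_{t\in\text{epoch }i}\operatorname{Var}(\Delta_t\mid z_{t-1})-A_i^2\ \Big|\ Z_{i-1}\Big].$$
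Comparing with (2), the total discrepancy is at most $CT\tau^2\gamma\le CL\tau^2$. This also proves $V\le C_1L$. ∎

### B.4 Proof of Lemma 3.4

Let $\mathcal F_i$ be generated by $Z_i,\ell_1,\dots,\ell_i$. Labels use fresh randomness, so $\rho_i(x)$ is an $(\mathcal F_i)$-martingale for every $x$. Every $f\in\mathcal R$ satisfies $\|f^{(j)}\|_\infty\le\Omega^{j+1}$.

Take $\Lambda=C_2\sqrt{L/s}$ for a large constant $C_2$. Then $1\le\Lambda\le1/\epsilon$. Define
$$H(f)=\int_{\mathbb T}\Lambda(1-e^{-f/\Lambda}),\qquad I(f)=\frac1\Lambda\int_{\mathbb T}e^{-f/\Lambda}(f')^2.$$
On $\mathcal R$, the functional $H$ is concave and translation invariant. It takes values in $[0,1]$ and is $2\pi L$-Lipschitz in the uniform norm.

**A peak forces $I$ to be large.** Suppose $f\in\mathcal R$ and $\max f\ge2\Lambda$. The average of $f$ is below $\Lambda$. Hence there is an arc on which $f$ passes from $\Lambda$ to $2\Lambda$ while staying between these values. Its length is at most $1/\Lambda$, because $\int f\le1$. Cauchy–Schwarz gives $\int(f')^2\ge\Lambda^3$ on this arc. Therefore
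$$I(f)/2\ge\lambda:=\Lambda^2/(2e^2).\tag{7}$$

**One epoch.** Condition throughout this step on $\mathcal F_{i-1}$. Given $\ell_i$, the residual $\xi_i$ has mean zero. Let
$$\bar\ell=\mathbb E[\ell_i(\cdot-\xi_i)\mid\ell_i],\qquad\nu=\mathbb E[\xi_i^2\mid\ell_i].$$
Taylor's theorem gives
$$\|\bar\ell-\ell_i\|_\infty\le\Omega^3\nu,\qquad\|\bar\ell-\ell_i-\tfrac12\nu\ell_i''\|_\infty\le\Omega^4\mathbb E[|\xi_i|^3\mid\ell_i].$$
The integrand defining $H$ has first and second derivatives bounded by one on $[0,\infty)$. Integration by parts gives $\int e^{-\ell_i/\Lambda}\ell_i''=I(\ell_i)$. Hence
$$H(\bar\ell)\ge H(\ell_i)+\tfrac12\nu I(\ell_i)-CL\,\mathbb E\big[\Omega^4|\xi_i|^3+\Omega^6\xi_i^4\mid\ell_i\big].\tag{8}$$

Let $\tilde\rho=\ell_i(\cdot-U_1-\dots-U_i)$. By Lemma 3.3, $\mathbb E\|\tilde\rho-\rho_i\|_\infty\le\epsilon^{27}$. Also, $\mathbb E[\tilde\rho\mid\ell_i]$ is a translate of $\bar\ell$, since $A_i$ is fixed once $\ell_i$ is. Using $\rho_{i-1}=\mathbb E\rho_i$ and concavity,
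$$H(\rho_{i-1})\ge\mathbb EH(\bar\ell)-2\pi L\epsilon^{27}.$$
Translation invariance also gives $\mathbb EH(\ell_i)\ge\mathbb EH(\rho_i)-2\pi L\epsilon^{27}$.

Call epoch $i$ *flat* if $\max\ell_i<2\Lambda$. Combining these inequalities with (7), (8) and Lemma 3.3 gives
$$\mathbb EH(\rho_i)+\lambda\,\mathbb E[\xi_i^2\mathbf 1\{\text{not flat}\}]\le H(\rho_{i-1})+\frac1{2M}.$$
Indeed, the total error is at most $CL(\Omega^4(L/M)^{3/2}+\Omega^6(L/M)^2+\epsilon^{27})$. This is below $1/(2M)$ because $\Omega\le1/\epsilon$ and $M=\epsilon^{-26}$.

Now use $\lambda\xi_i^2\mathbf 1\{\text{flat}\}\le\mathbf 1\{\text{flat}\}+\lambda^2\xi_i^4$ and $\lambda^2\mathbb E\xi_i^4\le1/(2M)$. Writing $V_i=\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]$, we obtain
$$\begin{aligned}\mathbb E\big[(1+H(\rho_i))\mathbf 1\{\text{not flat}\}\big]&\le1+H(\rho_{i-1})-\lambda V_i+1/M\\&\le(1+H(\rho_{i-1}))\,e^{-\lambda V_i/2+1/M}.\end{aligned}$$

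**All epochs.** The $V_i$ are predictable, so iterating gives
$$\mathbb E\big[e^{\lambda\sum_iV_i/2}\mathbf 1\{\text{no epoch is flat}\}\big]\le2e.$$
By Lemma 3.3, $V\ge s$ implies $\sum_iV_i\ge s/2$. For large $C_2$, it follows that
$$\Pr[V\ge s,\ \text{no epoch is flat}]\le2e\cdot e^{-\lambda s/4}\le C\epsilon.$$

On the remaining paths with $V\ge s$, some epoch is flat. Stop at the first flat epoch $i^*$. Optional stopping and the accuracy of the labels give
$$\mathbb E[\rho_M(x)\mathbf 1\{i^*\le M\}]=\mathbb E[\rho_{i^*}(x)\mathbf 1\{i^*\le M\}]\le2\Lambda+M\epsilon^{27}.$$
Since $\rho_M(x)=G\kappa(x-X)\le\Omega$, we conclude that
$$\mathbb E[G\kappa(x-X)\mathbf 1\{V\ge s\}]\le3\Lambda+C\epsilon\Omega\le C\Lambda.$$
Take $x$ to be the center of $\mathcal I$. Since $\kappa\ge\Omega/(4\pi)$ on $[-1/\Omega,1/\Omega]$, the required mass is at most $C\Lambda/\Omega\le C\sqrt{\epsilon/s}$. ∎

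### B.5 Proof of Theorem 3.5

Let $\psi_j$ be the Fourier sum of $\psi$ over $|\omega|\le R_j$. Summing the tail directly, and also by parts, gives
$$|\psi(x)-\psi_j(x)|\le C\min\Big\{\frac1{R_j},\frac1{R_j^2|x|}\Big\}\qquad(|x|\le\pi L).$$
For $j=0$, this is at most $C\epsilon/L$ everywhere.

For $j\ge1$, the weight $\chi_j(V)$ vanishes unless $V\ge s_{j-1}$. Cover $\mathbb T$ by $O(L\Omega)$ arcs of length $1/\Omega$, and apply Lemma 3.4 to each. This gives
$$\begin{aligned}\mathbb E\big[G\chi_j(V)|\psi-\psi_j|(X)\big]&\le C\sqrt{\frac\epsilon{s_j}}\Big(\frac1{R_j}+\frac{\Omega\log(L\Omega)}{R_j^2}\Big)\\&\le C\epsilon\Big(\frac1L+\sqrt{\frac{s_j}L}\Big).\end{aligned}$$
We have $J=O(L)$, and the $s_j$ grow geometrically to $O(L)$. These errors therefore sum to $O(\epsilon)$. By Lemma 3.1,
$$1-\mathrm{TV}(P,Q)=\sum_{j=0}^J\sum_{|\omega|\le R_j}\hat\psi_\omega\,\mathbb E[G\chi_j(V)e^{\mathrm i\omega X}]+O(\epsilon).\tag{9}$$

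Write $X=Y+\sum_iA_i+\sum_i\xi_i$. Given all states and labels, the coins $\bar c_i-A_i$ are independent with means $\xi_i$. By Lemma 3.3, Lemma 3.2 applies to each term of (9) with $\alpha=\epsilon^{25}$ and $s=2s_j$. The frequency and degree conditions hold because $R_j\le L/\epsilon$ and $R_j^2s_j=L^2/\epsilon$.

Each term has bias $O(\epsilon^2)$, and $\sum_\omega\hat\psi_\omega\le2$. So the exact variable $\Theta$ satisfies
$$\mathbb E\Theta=1-\mathrm{TV}(P,Q)+O(\epsilon).$$

The coins $\bar c_i-A_i$ are bounded by $4T$. Thus $\Theta$ has magnitude and Lipschitz constant $\epsilon^{-O(D)}=\mathcal B^{O(1)}$ as a function of estimable quantities. By Lemma A.4, Algorithm 1 computes $\mathbb E\Theta$ with expected error $\epsilon$ in $\mathcal B^{O(1)}$ operations. Its error is then $O(\epsilon)$ with probability at least $19/20$.

The expected number of queries is at most $nK\log^2n\cdot\mathcal B^{O(1)}$. Stopping at twenty times this bound loses probability at most $1/20$. Rescaling $\epsilon$ completes the proof. ∎

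### B.6 Proof of Theorem 3.6

Notation in this proof is local.

**The instance.** Let $J\le6\ln n$ be a positive even integer, chosen below. Let $k$ be the largest even integer at most $n/(2J)$. Put $n_1=Jk$ and $\delta=n_1^{-1/2}$. Choose an even $h\in[c_0\sqrt k/2,c_0\sqrt k]$, where $c_0$ is a small constant.

Give every binary prefix $v$ of length less than $n_1$ an independent uniform bit $b_v$, and set
$$q_v(b_v)=\frac{1+\delta}2,\qquad p_v(b_v)=\frac{1-\delta}2.$$
Let $A(v)$ count the positions $j$ with $v_j=b_{v_{<j}}$. For an unknown $\theta\in\{0,h/2\}$, define the *phase* of $v$ as $\varphi(v)=A(v)+\theta\bmod h$.

Prefixes of length $n_1$ are *leaves*. Put $n_2=\lfloor(n-n_1)/2\rfloor$. In the first $n_2$ positions after a leaf $v$, model $p$ emits independent Bernoulli$(\alpha_v)$ bits and model $q$ emits zeros. In the next $n_2$ positions their roles are reversed. Any remaining position is zero. Choose $\alpha_v$ so that
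$$(1-\alpha_v)^{n_2}=\frac14\Big(2+\cos\frac{2\pi(\varphi(v)-n_1/2)}h\Big).$$
Then $0<\alpha_v\le C/n$. The supports do not depend on the hidden data, so rejecting impossible prefixes reveals nothing.

**The gap in TV.** After a leaf, only the all-zero continuation is common to both models. For a uniform leaf, $S=2A(v)-n_1$ is a sum of $n_1$ independent signs, whatever the bits $b_v$ are. Put $r=\sqrt{(1-\delta)/(1+\delta)}$. The two values of $\theta$ give TV distances that differ by
$$\tfrac12(1-\delta^2)^{n_1/2}\,\mathbb E[r^{|S|}\cos(\pi S/h)].$$
The Poisson kernel has Fourier coefficients $r^{|j|}$, so
$$\mathbb E[r^{|S|}\cos(\pi S/h)]=\frac1{2\pi}\int_{-\pi}^\pi\frac{(1-r^2)\cos^{n_1}(y-\pi/h)}{1-2r\cos y+r^2}\,dy.$$
The integrand is nonnegative because $n_1$ is even. It is at least $c\delta h^2$ when $|y-\pi/h|\le\delta$. The gap is thus at least $c\delta^2h^2\ge c_1/J$.

Take $J$ to be the largest even integer at most $\min\{c_1/(3\epsilon),6\ln n\}$. An $\epsilon$-accurate estimator then determines $\theta$. Suppose it makes at most $\mathsf q$ queries.

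**Samples reveal few bits.** A query at $v$ with $|v|<n_1$ gives a noisy copy of $b_v$, after complementing answers from $p$. Call $v$ *open* once the difference between its numbers of ones and zeros has reached $1/\delta$ in magnitude. Before then, each sample increases the expected squared difference by at most three. By optional stopping,
$$\mathbb E[\text{number of open prefixes}]\le3\delta^2\mathsf q.\tag{10}$$
Given only these samples, the bits are independent. Every unopened bit has posterior odds in $[e^{-3},e^3]$.

**Simulating one node.** A *node* of level $i$ is a prefix $u$ of length $ik$. For $i<J$, it owns the bits at its extensions of lengths $ik,\dots,(i+1)k-1$. Regard it as an interactive procedure with input $\varphi(u)$. It answers sample queries at its prefixes, and requests for the phases of its children at level $i+1$.

We claim that this procedure, averaged over its own bits, can be simulated exactly while reading $\varphi(u)$ only in three cases:

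1. with probability $1/6$, at the first child request;
2. when a second child is requested;
3. when a child has been requested and at least $k/2$ of the node's prefixes are open.

Before any child request, the answers do not depend on $\varphi(u)$. If case 3 applies at the first request, read the phase immediately. Otherwise, compare the true procedure with a *null* procedure. The null procedure answers samples as usual, but gives the first child an independent uniform phase.

Stop when case 2 or case 3 occurs. For a transcript up to that point, with child phase $y$, the ratio of true to null probability is
$$h\Pr[\text{child phase}=y\mid\text{samples},\varphi(u)].$$
At least $k/2$ bits on the way to this child are unopened. Fourier inversion modulo $h$ therefore bounds the ratio below by
$$1-2\sum_{j\ge1}e^{-ckj^2/h^2}\ge5/6,$$
provided $c_0$ is small.

The transcript weights $6\cdot\text{true}-5\cdot\text{null}$ are thus nonnegative. For every next query, their sum over the answers equals the weight of the preceding transcript, since this holds for both procedures. They therefore define a third interactive procedure.

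At the first request, read $\varphi(u)$ and follow this third procedure with probability $1/6$. Otherwise, follow the null procedure. The stopped transcript has the true law. On stopping, read $\varphi(u)$ and continue with the true conditional law given the transcript. This proves the claim.

**Simulating the tree.** A query at or below a leaf $v$ can be answered while reading $\varphi(v)$ with probability only $C/n$, because $\alpha_v\le C/n$. Now replace the other nodes by their simulators, from the bottom level upward. A node reads its phase at most once, by a request to its parent. The root reads $\theta$.

Each replacement preserves the law of the estimator's transcript. Indeed, given the bits owned by their ancestors, the nodes of one level are independent procedures with fixed inputs. They are accessed only through samples and child requests.

Let $F_i$ count the level-$i$ nodes that read their phase. Let $O_i$ count the open prefixes owned by level $i$. Then $\mathbb EF_J\le C\mathsf q/n$, and the three cases give
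$$\mathbb EF_i\le\Big(\frac16+\frac12\Big)\mathbb EF_{i+1}+\frac2k\mathbb EO_i.$$
A node above the leaves reads its phase only after one of its children does. If the root reads $\theta$, then every $F_i$ is therefore at least one. Unrolling the recursion and using (10),
$$\frac J2\Pr[\theta\text{ is read}]\le\sum_{i<J/2}\mathbb EF_i\le C(2/3)^{J/2}\frac{\mathsf q}n+\frac{18\delta^2\mathsf q}k.$$
Since $\delta^2/(Jk)=n_1^{-2}$ and $n_1\ge n/4$,
$$\Pr[\theta\text{ is read}]\le C\mathsf q\Big(\frac{(2/3)^{J/2}}n+\frac1{n^2}\Big).$$

The simulations for the two values of $\theta$ coincide until $\theta$ is read. Success probability $9/10$ under both values requires this probability to be at least $4/5$. Hence $\mathsf q\ge c\min\{n(3/2)^{J/2},n^2\}$. Our choice of $J$ gives the theorem. ∎

### B.7 Proof of Corollary 3.7

Binary instances are allowed for every $K\ge2$, so Theorem 3.6 applies. In case 1, $\epsilon^{-1}\log^3(1/\epsilon)=o(\log n)$, and Theorem 3.6 gives $\mathsf Q\ge cn$. In case 2, the two theorems give, for large $n$,
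$$c(\log n)^a\le\log(\mathsf Q/n)\le C(\log n)^a(\log\log n)^3.$$
In case 3, the factor $e^{c/\epsilon}$ in Theorem 3.6 is at least $n$. ∎
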